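\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\hv}{\hat v}
\newcommand{\hx}{\hat x}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Robustness of\\ Successive Rank-One Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu, Hsu and Goldfarb proved that successive rank-one approximation (SROA)
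recovers the components of a symmetric orthogonally decomposable tensor of
order $p$ and dimension $n$ under perturbations of relative size
$O(n^{-1/(p-1)})$, with errors that do not grow from one iteration to the next.
This article gives a short, self-contained proof of their theorem. The
stationarity equation shows that each computed vector is an approximate
eigenvector of a diagonal matrix, and this matrix has a spectral gap
automatically. The proof makes the noise threshold explicit and halves the
bound on the eigenvector error. A separate example shows that the order
$n^{-1/(p-1)}$ cannot be improved.
\end{abstract}

\section{Introduction}

A symmetric matrix can be diagonalized greedily: find a best rank-one
approximation, subtract it, and repeat. The same procedure makes sense for a
symmetric tensor of order $p\ge3$, where it is called \emph{successive rank-one
approximation} (SROA). For a general tensor, the subtraction may even raise the
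rank \cite{SC}. Zhang and Golub \cite{ZG} showed, however, that SROA is exact on
\emph{symmetric orthogonally decomposable} (SOD) tensors, which are those of
the form $\T=\sum_i\lambda_iv_i^{\otimes p}$ with orthonormal $v_i$.

\paragraph{Nearly SOD tensors.}
When an SOD tensor is estimated from data, one observes only $\hT=\T+\E$ for
some error $\E$. Anandkumar, Ge, Hsu, Kakade and Telgarsky \cite{AGHKT}
analyzed a randomized power method with deflation in this setting for $p=3$.
Mu, Hsu and Goldfarb \cite[Theorem~3.1]{MHG} analyzed SROA itself for all
orders. They proved that if $\|\E\|\le c_0(p)\lmin/n^{1/(p-1)}$, then every
$\lambda_i$ is recovered to within $2\|\E\|$ and every $v_i$ to within
$20\|\E\|/\lambda_i$. This is the theorem reproved here.

Later work gives perturbation bounds for constrained deflation \cite{MHG2},
for a method based on unfolding \cite{WS}, for orthogonally decomposable
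approximations of $\hT$ \cite{AY}, and for deflated power iteration under
further assumptions on the noise and the starting points \cite{AY2}. These
results concern other procedures. We know of no earlier proof of the SROA
theorem besides the original one.

\paragraph{A shorter analysis.}
The proof in \cite{MHG} treats each iteration in two passes. Upper and lower
bounds on the objective first locate the maximizer to within
$O(\sqrt{\|\E\|/\lambda_i})$, and a five-term estimate based on stationarity then
removes the square root. This is done once for the first iteration and again
for the later ones. The errors left by earlier subtractions are controlled by a
lemma that treats large and small coordinates separately and takes several
pages to prove.

We make one pass, the same for every iteration. A two-term identity bounds the
deflation error, with no cases. Projecting the stationarity equation onto the
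components already removed shows that the total error in that equation is at
most $2\|\E\|$. The equation then says that the maximizer is an approximate
eigenvector of a diagonal matrix, and both conclusions follow from this.

Several ingredients are borrowed. The induction, the lower bound obtained by
testing at a true component, and the use of stationarity and of the weights
$\lambda_ix_i^{p-2}$ all appear in \cite{MHG}. Splitting the deflation errors
into mutually orthogonal parts and a remainder follows
\cite[Lemma~B.5]{AGHKT} and \cite[Lemma~3.2]{MHG}. Contracting a tensor to a
matrix along an estimated component is used as a post-processing step in
\cite{WS}. Our proof does not invoke any result of these papers.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. For vectors, $\|\cdot\|$ is the Euclidean norm and
$\|\cdot\|_q$ is the $\ell_q$ norm, which is nonincreasing in $q$. We regard a
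tensor $\A$ of order $p$ as a $p$-linear form on $\R^n$, with operator norm
$\|\A\|=\max\{\A(u_1,\dots,u_p):\|u_i\|=1\}$. For symmetric $\A$, we write
$\A x^{\otimes p}$ for the number $\A(x,\dots,x)$ and $\A x^{\otimes p-1}$ for
the vector $\A(x,\dots,x,\cdot)$. Thus $\|\A x^{\otimes p-1}\|\le\|\A\|$ when
$\|x\|=1$.

\paragraph{Setting.}
Throughout,
\begin{equation}\label{eq:model}
\hT=\T+\E,\qquad \T=\sum_{i=1}^n\lambda_iv_i^{\otimes p},\qquad
\eps=\|\E\|,\qquad \lmin=\min_i|\lambda_i|,
\end{equation}
where $v_1,\dots,v_n$ is an orthonormal basis of $\R^n$ and $\E$ is symmetric.
Coordinates refer to this basis, so $x_i=\ip{v_i}{x}$. Except in
Section~\ref{sec:even}, $p\ge3$ is odd and all $\lambda_i>0$.

\begin{quote}
\textbf{Algorithm 1 (SROA).} Set $\hT_0=\hT$. For $k=1,\dots,n$, choose
\[
(\hl_k,\hv_k)\in\operatorname*{arg\,min}_{\lambda\in\R,\ \|x\|=1}
\|\hT_{k-1}-\lambda x^{\otimes p}\|_F
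\]
and set $\hT_k=\hT_{k-1}-\hl_k\hv_k^{\otimes p}$.
Return $\{(\hl_k,\hv_k)\}_{k\in[n]}$.
\end{quote}
For a unit vector $x$, the Frobenius norm satisfies
$\|\A-\lambda x^{\otimes p}\|_F^2
=\|\A\|_F^2-(\A x^{\otimes p})^2+(\lambda-\A x^{\otimes p})^2$.
This identity and the Lagrange multiplier rule give
\begin{equation}\label{eq:opt}
|\hl_k|=\max_{\|x\|=1}|\hT_{k-1}x^{\otimes p}|,
\qquad \hl_k\hv_k=\hT_{k-1}\hv_k^{\otimes p-1}.
\end{equation}
For odd $p$, the pairs $(\lambda,x)$ and $(-\lambda,-x)$ define the same tensor.
As in \cite{MHG}, we choose the sign so that $\hl_k\ge0$.

\paragraph{Organization.}
Section~\ref{sec:one} shows that an approximate eigenvector of an SOD tensor,
with a large enough eigenvalue, is close to a component.
Section~\ref{sec:full} bounds the deflation error and proves the main theorem,
then discusses the noise threshold and even orders. The appendix concerns only
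the sharpness of the threshold.

\section{Rank-One Approximation}\label{sec:one}

In this section we reduce a single step of SROA to a fact about matrices.

\subsection{Review of Matrix Residual Bounds}

The fact we need is classical \cite{DK,Parlett}.

\begin{lemma}\label{lem:matrix}
Let $D=\sum_ia_iv_iv_i^\top$, and let $x$ be a unit vector with
$\|\hl x-Dx\|\le\eta$. Then $|\hl-a_j|\le\eta$ for some $j$. If also
$|\hl-a_i|\ge\gamma>0$ for all $i\ne j$, then $1-x_j^2\le(\eta/\gamma)^2$.
\end{lemma}

\begin{proof}
Both claims follow from $\sum_i(\hl-a_i)^2x_i^2\le\eta^2$ and $\sum_ix_i^2=1$.
\end{proof}

\subsection{A Single Approximate Eigenvector}

The tensor version needs no gap assumption.

\begin{theorem}\label{thm:one}
Let $\mu_1,\dots,\mu_n\ge0$ with $\mu=\max_i\mu_i>0$, and let
$0\le\eta\le\mu/10$. Suppose that a number $\hl$ and a unit vector $x$ satisfy
\[
\hl\ge\mu-\eta,\qquad
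\Big\|\hl x-\sum_{i=1}^n\mu_ix_i^{p-1}v_i\Big\|\le\eta.
\]
Then there is an index $j$ with $\mu_j>0$, $|\hl-\mu_j|\le\eta$ and
$\|x-v_j\|\le5\eta/\mu$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:matrix} applies with $a_i=\mu_ix_i^{p-2}$, and gives an index $j$
with $|\hl-a_j|\le\eta$. Then $a_j\ge\mu-2\eta\ge0.8\mu$. In particular
$\mu_j>0$ and, since $p$ is odd, $x_j>0$. The eigenvalue bound follows from
\[
\mu_j-\eta\le\hl\le a_j+\eta\le\mu_j+\eta.
\]
Since $p\ge3$, we have $\sum_ia_i^2\le\mu^2\sum_ix_i^2=\mu^2$. So for $i\ne j$
we have $|a_i|\le0.6\mu$, and hence $\hl-a_i\ge0.3\mu$. The second part of
Lemma~\ref{lem:matrix} now gives
\[
\|x-v_j\|^2=2(1-x_j)\le2(1-x_j^2)\le2\Big(\frac{\eta}{0.3\mu}\Big)^2
\le\Big(\frac{5\eta}{\mu}\Big)^2.\qedhere
\]
\end{proof}

\section{Full Decomposition Analysis}\label{sec:full}

We now show that Theorem~\ref{thm:one} applies at every iteration with
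$\eta=2\eps$. The result is \cite[Theorem~3.1]{MHG}, with the explicit constant
$c_0=1/(200p)$ and with $10$ in place of $20$.

\begin{theorem}\label{thm:main}
Let $p\ge3$ be odd, and let $\hT$ be as in \eqref{eq:model} with all
$\lambda_i>0$. Assume that
\begin{equation}\label{eq:noise}
\eps\le\frac{\lmin}{200\,p\,n^{1/(p-1)}}.
\end{equation}
Then for any output $\{(\hl_j,\hv_j)\}_{j\in[n]}$ of Algorithm~1, there is a
permutation $\pi$ of $[n]$ such that, for all $j\in[n]$,
\begin{equation}\label{eq:goal}
|\lambda_{\pi(j)}-\hl_j|\le2\eps,\qquad
\|v_{\pi(j)}-\hv_j\|\le10\eps/\lambda_{\pi(j)}.
\end{equation}
\end{theorem}

\subsection{Deflation Analysis}

The errors left by earlier subtractions have little effect on a vector that is
nearly orthogonal to the components removed.

\begin{lemma}\label{lem:defl}
Assume \eqref{eq:noise} and let $0\le k\le n$. For $i\le k$, suppose that
$\|\hv_i\|=1$, $|\lambda_i-\hl_i|\le2\eps$ and
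$\|v_i-\hv_i\|\le10\eps/\lambda_i$, and put
$\Delta_i=\lambda_iv_i^{\otimes p}-\hl_i\hv_i^{\otimes p}$. Let $P$ be the
orthogonal projection onto the span of $v_1,\dots,v_k$. Then every unit vector
$x$ satisfies
\[
\Big\|\sum_{i\le k}\Delta_ix^{\otimes p-1}\Big\|
\le0.6\,\eps+0.1\,\lmin\|Px\|.
\]
\end{lemma}

\begin{proof}
For $i\le k$, let $y_i=\ip{\hv_i}{x}$ and $m_i=|x_i|+10\eps/\lmin$. Then
$\lambda_i|x_i-y_i|\le10\eps$ and $|x_i|,|y_i|\le m_i$. By the triangle
inequality in $\ell_{p-1}$ and \eqref{eq:noise},
\begin{equation}\label{eq:t}
t:=\|m\|_{p-1}\le\|Px\|+\frac{10\eps\,n^{1/(p-1)}}{\lmin}
\le\|Px\|+\frac1{20p}.
\end{equation}
Now write
\[
\Delta_ix^{\otimes p-1}
=\lambda_i\big(x_i^{p-1}-y_i^{p-1}\big)v_i
+y_i^{p-1}\big(\lambda_iv_i-\hl_i\hv_i\big).
\]
The first terms are mutually orthogonal, and the $i$th has norm at most
$10(p-1)\eps\,m_i^{p-2}$ by the mean value theorem. The second term has norm at
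most $12\eps\,m_i^{p-1}$, because
$\|\lambda_iv_i-\hl_i\hv_i\|\le\lambda_i\|v_i-\hv_i\|+|\lambda_i-\hl_i|$.
Since $2p-4\ge p-1$, summing over $i$ gives
\[
\Big\|\sum_{i\le k}\Delta_ix^{\otimes p-1}\Big\|
\le10(p-1)\eps\,\|m\|_{2p-4}^{p-2}+12\eps\,t^{p-1}
\le\big(10(p-1)t^{p-3}+12t^{p-2}\big)\eps t.
\]
Both powers of $t$ in the parentheses are at most $(1+\frac1{20p})^p<1.1$, and
$1.1(10p+2)\le12p$. So the right side is at most $12p\eps t$, which is at most
$0.6\eps+12p\eps\|Px\|$ by \eqref{eq:t}. Finally, $12p\eps\le0.1\lmin$ by
\eqref{eq:noise}.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0\le k<n$, and suppose that \eqref{eq:goal} holds for $j\le k$ with
distinct indices $\pi(j)$. For $k=0$ this is vacuous. Renumber the components
so that $\pi(j)=j$ for $j\le k$. In the notation of Lemma~\ref{lem:defl}, put
$r(x)=(\E+\sum_{i\le k}\Delta_i)x^{\otimes p-1}$. Then for every unit vector $x$,
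\begin{equation}\label{eq:r}
\hT_kx^{\otimes p-1}=\sum_{i>k}\lambda_ix_i^{p-1}v_i+r(x),
\qquad\|r(x)\|\le1.6\,\eps+0.1\,\lmin\|Px\|.
\end{equation}

Write $(\hl,\hx)=(\hl_{k+1},\hv_{k+1})$, and let $\mu=\max_{i>k}\lambda_i$ be
attained at $l>k$. Since $Pv_l=0$, \eqref{eq:opt} and \eqref{eq:r} give
\begin{equation}\label{eq:low}
\hl\ge|\hT_kv_l^{\otimes p}|\ge\mu-\|r(v_l)\|\ge\mu-2\eps\ge\lmin/2.
\end{equation}
The stationarity equation in \eqref{eq:opt} reads
\begin{equation}\label{eq:stat}
\hl\hx-\sum_{i>k}\lambda_i\hx_i^{p-1}v_i=r(\hx).
\end{equation}
Applying $P$ gives $\hl P\hx=Pr(\hx)$, so $\lmin\|P\hx\|\le2\|r(\hx)\|$.
Substituting this into \eqref{eq:r} yields
\[
\|r(\hx)\|\le1.6\,\eps+0.2\,\|r(\hx)\|,
\qquad\text{that is,}\qquad\|r(\hx)\|\le2\eps.
\]

By \eqref{eq:low} and \eqref{eq:stat}, Theorem~\ref{thm:one} now applies with
$\eta=2\eps\le\mu/10$, with $\mu_i=0$ for $i\le k$, and with $\mu_i=\lambda_i$
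for $i>k$. It gives an index $j>k$ such that $|\hl-\lambda_j|\le2\eps$ and
$\|\hx-v_j\|\le10\eps/\mu\le10\eps/\lambda_j$. Setting $\pi(k+1)=j$ completes
the induction.
\end{proof}

\begin{remark}
Global optimality was used only in \eqref{eq:low}. The theorem therefore holds
for any solver that returns a stationary point, together with its value,
provided that this value is at least the value at each remaining component.
\end{remark}

\subsection{Sharpness of the Noise Threshold}

The dimension entered the proof only in \eqref{eq:t}. Mu, Hsu and Goldfarb
asked whether the threshold must depend on $n$, and expected that it must
\cite[Open Question~1]{MHG2}. The following proposition, proved in
Appendix~\ref{app}, confirms this for bounds of the form \eqref{eq:goal},
whatever their constants.

\begin{proposition}\label{prop:sharp}
For every odd $p\ge3$ and every $K\ge1$, there is a constant $C$ with the
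following property. For all large $n$, there is an instance of \eqref{eq:model}
with $\eps\le C\lmin/n^{1/(p-1)}$ for which no output of Algorithm~1 and no
permutation $\pi$ satisfy
\[
|\lambda_{\pi(j)}-\hl_j|\le K\eps,\qquad
\|v_{\pi(j)}-\hv_j\|\le K\eps/\lambda_{\pi(j)}
\qquad\text{for all }j\in[n].
\]
\end{proposition}

\subsection{When the Order is Even}\label{sec:even}

Let $p\ge4$ be even, and allow nonzero $\lambda_i$ of either sign. Under
\eqref{eq:noise}, there is again a permutation $\pi$ such that
\[
|\lambda_{\pi(j)}-\hl_j|\le2\eps,\qquad
\min_{\pm}\|v_{\pi(j)}\pm\hv_j\|\le10\eps/|\lambda_{\pi(j)}|
\qquad\text{for all }j\in[n].
\]
This contains the even-order statement of \cite{MHG}.

Only signs need attention in the proof. Lemma~\ref{lem:defl} holds with
$|\lambda_i|$ in the bounds, by the same argument. Theorem~\ref{thm:one} holds
for signed $\mu_i$, with $\mu=\max_i|\mu_i|$ and with its conclusion for $x$ or
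$-x$. Indeed, $a_j>0$ still forces $\mu_j>0$, and we may arrange $x_j>0$ because
the hypotheses are unchanged when $x$ is negated. In Section~\ref{sec:proof},
we may negate any $\hv_j$ without changing the tensors $\hT_k$. We may also
assume $\hl_{k+1}\ge0$, since negating $\T$, $\E$ and all the $\hl_j$ gives
another run of the algorithm. The induction step then applies as written, with
$\mu=\max_{i>k}|\lambda_i|$.

\section{Conclusion}

Errors do not accumulate in SROA because stationarity keeps each new vector
nearly orthogonal to the components already removed, and deflation errors have
little effect on such vectors. Each iteration thus reduces to the residual
bound for a diagonal matrix. The argument reaches the optimal noise threshold,
up to a factor depending on $p$. A procedure that achieves the same accuracy
under noise of a larger order must therefore depart from Algorithm~1, as those
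of \cite{MHG2,AY} do.

\appendix
\section{Proof of Proposition~\ref{prop:sharp}}\label{app}

The perturbation will tilt the first $n-1$ components toward the last, so that
their deflation errors add up along it. A nonsymmetric perturbation of similar
shape is used in \cite{AY} to compare tensor and matrix norms.

Fix $A>0$ with $(A/2)^{p-1}>Kp$, and let $\sigma=An^{-1/(p-1)}$. Take
$\lambda_i=2$ for $i<n$ and $\lambda_n=1$. Let $\E$ be the symmetrization of
$p\sigma\sum_{i<n}v_i^{\otimes p-1}\otimes v_n$. The Cauchy--Schwarz inequality
gives $\eps\le p\sigma$, so we may take $C=pA$. We have
\begin{equation}\label{eq:ex}
\hT x^{\otimes p}=2\sum_{i<n}x_i^p+x_n^p+p\sigma x_n\sum_{i<n}x_i^{p-1},
\qquad
\ip{\hT x^{\otimes p-1}}{v_n}=x_n^{p-1}+\sigma\sum_{i<n}x_i^{p-1}.
\end{equation}
Below, $n\to\infty$ and implied constants depend only on $p$, $K$ and $A$.
Note that $n\sigma^{p-1}=A^{p-1}$.

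Suppose that some output satisfies the stated bounds. Label each computed pair
by the component it approximates, and write $j\prec k$ if pair $j$ was computed
before pair $k$. Then $\hl_k=\lambda_k+O(\sigma)$ and $\hv_k=v_k+w_k$ with
$\|w_k\|=O(\sigma)$. Pair $n$ is computed last. Otherwise $n\prec i$ for some
$i<n$, and testing at $v_i$ gives
\[
\hl_n\ge2-\sum_{j\prec n}\hl_j\ip{w_j}{v_i}^p=2-O(n\sigma^p)=2-O(\sigma),
\]
which contradicts $\hl_n=1+O(\sigma)$.

For $j\ne k$, put
\begin{equation}\label{eq:g}
g_{jk}=\ip{\hv_j}{\hv_k}=\ip{w_j}{v_k}+\ip{w_k}{v_j}+O(\sigma^2),
\end{equation}
and let $G_k=\sum_{j\ne k}|g_{jk}|^{p-1}$. Since
$\sum_k|\ip{w_j}{v_k}|^{p-1}\le\|w_j\|^{p-1}$, we have
\[
\sum_kG_k=O\big(n\sigma^{p-1}+n^2\sigma^{2(p-1)}\big)=O(1).
\]
For $k<n$, take the inner product of $v_n$ with the stationarity equation
\[
\hl_k\hv_k=\hT\hv_k^{\otimes p-1}-\sum_{j\prec k}\hl_jg_{jk}^{p-1}\hv_j.
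\]
The first term on the right contributes $\sigma+O(\sigma^2)$, by \eqref{eq:ex}.
The sum contributes $O(\sigma G_k)$, because it does not include $j=n$. Hence
$\ip{w_k}{v_n}=\sigma/2+O(\sigma^2+\sigma G_k)$. By \eqref{eq:g} and the bound
$\sum_k|\ip{w_n}{v_k}|\le\sqrt n\,\|w_n\|$,
\[
\sum_{k<n}|g_{kn}-\sigma/2|=O(n\sigma^2+\sigma+\sqrt n\,\sigma)=o(n\sigma).
\]
Every $g_{kn}$ is $O(\sigma)$, so the mean value theorem gives
\[
\sum_{k<n}\hl_kg_{kn}^p=2n(\sigma/2)^p+o(n\sigma^p)
=\big((A/2)^{p-1}+o(1)\big)\sigma.
\]
Finally, $\hT\hv_n^{\otimes p}\le1+O(\sigma^2)$ by \eqref{eq:ex}. For large $n$
it follows that
\[
\hl_n=\hT\hv_n^{\otimes p}-\sum_{k<n}\hl_kg_{kn}^p
<1-Kp\sigma\le\lambda_n-K\eps,
\]
a contradiction.\qed

\end{document}
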